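\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ol}{\overline}

\title{\bf Uniting the Fewest State-Feedback Laws:\\
An Equilibrium Criterion for Three or More Laws on\\
Asymptotically Controllable Plants without Corridors}
\author{Claude}
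\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many state-feedback laws a hybrid supervisor has to unite in
order to stabilize a compact set globally and robustly. The plant is locally
Lipschitz, not necessarily affine in the input, and has a compact,
star-shaped input set. It is assumed to be globally asymptotically
controllable and to have no corridor, that is, no motion outside the target
along which all available velocities are collinear. For such plants and every
$N\geq3$, we prove that some $N$ laws can be united into a robust global
stabilizer if and only if some $N$ laws have no common equilibrium outside
the target. The supervisor stores only the index of the law in use. In
particular, three laws suffice for such a plant, whatever its numbers of
states and inputs, as soon as one law has a set of equilibria of dimension at
most one. Examples show that the criterion fails for $N=2$ and that it fails
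for plants with corridors.
\end{abstract}

\section{Introduction}

\subsection*{Background and Motivation}

A nonlinear system that can be steered to a target from every initial state
need not be stabilizable by one continuous feedback law \cite{Brockett}. A
common remedy is to design several laws and let a logic variable select among
them. In \cite{TeelKapoor,Prieur01}, a local and a global state-feedback law
are united in this way, and \cite{PrieurTeel} treats output feedback.
Sanfelice and Prieur \cite{SP} unite two hybrid output-feedback controllers
whose objectives differ: one of them only has to deliver the state to a place
where the other can take over. Their examples involve an obstacle and the
nonconvex input constraint $u_1u_2=0$. They suggest that very few controllers
are needed once the individual controllers are not required to aim at the
target. In all of these works, the existence of the controllers is a
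hypothesis.

General existence results start instead from asymptotic controllability. This
property yields discontinuous stabilizers \cite{CLSS}, patchy stabilizers
\cite{AB}, and robust hybrid stabilizers \cite{Prieur05,PGT,GPT,GT09}. The
hybrid constructions use a countable collection of laws, as does the nearly
time-optimal design in \cite{PrieurTrelat}. Finite collections are known for
particular systems, such as the nonholonomic integrator \cite{HMnonhol} and
the rigid bodies treated by synergistic feedback in \cite{MST} and its
references. Montgomery and Sanfelice \cite{MS} show that two smooth vector
fields and one bit stabilize a point on any compact connected manifold. Their
fields are chosen freely, so the plant is fully actuated. The same is true of
the open-loop theorem on two vector fields in \cite{LS}. In the opposite
direction, the topology of the state space forces discontinuities in motion
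planners and feedback laws \cite{Farber,Baryshnikov}.

This paper concerns the least number of laws needed for a general plant
\begin{equation}\label{eq:plant}
\mathcal P:\qquad \dot x=f(x,u),\qquad x\in M,\quad u\in U .
\end{equation}
One obstruction is evident. If $N$ laws share an equilibrium outside the
target, no switching among them can move the state away from it. This
obstruction depends only on the zero set of $f$ and ignores the directions in
which the plant can move. For one law it is far from being the only
obstruction, as Brockett's condition shows.

\subsection*{Contributions}

We show that from three laws onward it is the only obstruction, under two
hypotheses: the plant is globally asymptotically controllable, and it has no
\emph{corridor}, meaning a motion outside the target along which all available
velocities are collinear. Throughout, $f$ is locally Lipschitz and $U$ is
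compact and star-shaped. Let $N^*$ be the least number of laws that can be
united into a robust global stabilizer. Let $\nu$ be the least number of laws
without a common equilibrium outside the target. Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:formula}
\nu\leq N^*\leq\max\{3,\nu\}.
\end{equation}
Under these hypotheses, the result has the following features.
\begin{itemize}
\item {\it An exact and static criterion:} for $N\geq3$, whether $N$ laws
suffice is decided by the zero set of $f$. No Lyapunov function enters the
criterion.
\item {\it Three laws in any dimension:} if one law, for instance a constant
input, has a set of equilibria of dimension at most one, then three laws
suffice (Corollary~\ref{cor:dim}). Neither affine dependence on the input nor
convexity of $U$ or of $f(x,U)$ is required.
\item {\it No additional memory:} the state of the supervisor is the index of
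the law in use. The lower bound $\nu$ applies to every switching mechanism,
whatever its memory.
\item {\it A prescribed local controller:} for $N\geq3$, the same criterion,
with one law fixed near the target, decides whether a given local stabilizer
can be retained. Every solution then switches finitely many times
(Corollary~\ref{cor:local}).
\end{itemize}
We also give a planar plant satisfying the hypotheses with $\nu\leq2$ and
$N^*=3$, and plants on $\R^n$ with corridors for which $\nu=1$ and
$N^*\geq n+1$. To our knowledge, no earlier result determines the number of
laws for a comparable class of plants. Unlike \cite{SP}, we assume that the
state is measured.

Several ingredients are borrowed. Ordered covers by forward invariant patches
come from \cite{AB}. Auxiliary laws that push the state off a small singular
set appear in \cite{PrieurTrelat,MS}. The switching logic is the
scale-independent hysteresis of \cite{HMscale}, in the form used for
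synergistic families in \cite{MST}. The number $\nu$ is a genus in the sense
of Schwarz \cite{Schwarz}, and Lemma~\ref{lem:order} adapts the classical
argument that turns a cover of order $N$ into $N$ open sets. The new step is
Proposition~\ref{prop:key}. It arranges that at most three laws are needed at
any point outside a small neighborhood of a set of codimension two. Inside
that neighborhood it uses $N$ laws unrelated to the target, whose only
objective is to expel the state.

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} recalls the facts on hybrid systems that we need.
Section~\ref{sec:main} states the problem, builds the supervisor, and proves
the main result and its consequences. Two classes of plants introduced there
are revisited in Section~\ref{sec:examples}.

The distance from $x$ to a set $S$ is $|x|_S$, and $\ball$ is the closed unit
ball. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual
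meaning, and smooth means $C^\infty$. For a locally Lipschitz vector field
$Z$, its flow is $e^{tZ}$ and the derivative of a function $\phi$ along it is
$\Lie_Z\phi$. An \emph{arc} of $Z$ is an integral curve on a compact time
interval. By uniqueness, $Z$ has no zero on a nonconstant arc. An indexed
family of sets has \emph{order} at most $N$ if no point belongs to more than
$N$ of its members.

\section{Hybrid Systems Preliminaries}\label{sec:prelim}

We use the framework of \cite{GST}. A hybrid system
\[
\HS:\qquad \dot\chi\in F(\chi),\quad\chi\in C,\qquad\qquad
\chi^+\in G(\chi),\quad\chi\in D,
\]
has solutions $\chi(t,k)$ parameterized by ordinary time $t$ and the number
of jumps $k$. A solution is \emph{maximal} if it cannot be extended and
\emph{complete} if its domain is unbounded. The system is \emph{well posed}
if $C$ and $D$ are closed, $F$ and $G$ are outer semicontinuous and locally
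bounded, $F$ has nonempty convex values on $C$, and $G$ has nonempty values on
$D$. A compact set is \emph{globally asymptotically stable} if it is Lyapunov
stable and all maximal solutions are complete and converge to it.

For $\delta>0$, the perturbed system $\HS_\delta$ has flow set
$C+\delta\ball$, jump set $D+\delta\ball$, and maps
\[
F_\delta(\chi)=\ol{\rm co}\,F((\chi+\delta\ball)\cap C)+\delta\ball,\qquad
G_\delta(\chi)=G((\chi+\delta\ball)\cap D)+\delta\ball .
\]
Two facts about well-posed systems will be used.
\begin{itemize}
\item[(H1)] If $G(D)\subset C\cup D$ and flow for a positive time is possible
from each point of $C\setminus D$, then every bounded maximal solution is
complete \cite[Proposition~6.10]{GST}.
\item[(H2)] If a compact set $S$ is globally asymptotically stable, there is
$\beta\in\mathcal{KL}$ such that all solutions satisfy
$|\chi(t,k)|_S\leq\beta(|\chi(0,0)|_S,t+k)$. For each compact set of initial
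conditions and each $\varepsilon>0$, there is $\delta>0$ such that the
solutions of $\HS_\delta$ from that set satisfy this bound with $\varepsilon$
added \cite[Theorem~7.12 and Lemma~7.20]{GST}; see also \cite{GT06}.
\end{itemize}

\section{Uniting the Fewest Feedback Laws Using a Hybrid Supervisor}
\label{sec:main}

\subsection{Problem statement, solution approach, and assumptions}

In \eqref{eq:plant}, $M$ is a smooth $n$-dimensional manifold without
boundary, embedded as a closed subset of $\R^d$. This covers $\R^n$ and, after
a closed embedding, the complement of closed obstacles in $\R^n$. The set
$U\subset\R^m$ is compact and star-shaped with respect to a point $u_*\in U$.
The map $f:M\times U\to\R^d$ is locally Lipschitz, and $f(x,u)$ is tangent to
$M$ at $x$. The target is a nonempty compact set $\A\subsetneq M$, and
$\OO:=M\setminus\A$. Closures, boundaries, and local finiteness of subsets of
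$\OO$ are understood relative to $\OO$.

A \emph{feedback law} is a locally Lipschitz map $\kappa:\OO\to U$. We write
$f_\kappa(x):=f(x,\kappa(x))$, and the \emph{equilibria} of $\kappa$ are the
zeros of $f_\kappa$ in $\OO$. Given laws $\kappa_q$, $q\in Q:=\{1,\dots,N\}$, a
\emph{supervisor} consists of sets $C,D$ with $C\cup D=M\times Q$ and a
set-valued map $G_s$ from $D$ to $Q$. The closed-loop system is
\begin{equation}\label{eq:cl}
\HS_{cl}:\quad
\left\{\begin{array}{lll}
\dot x\in F_q(x), & \dot q=0, & (x,q)\in C,\\
x^+=x, & q^+\in G_s(x,q), & (x,q)\in D,
\end{array}\right.
\end{equation}
where $F_q(x)=\{f_{\kappa_q}(x)\}$ on $\OO$. On $\A$, where the laws are not
defined, we put $F_q(x)={\rm co}\,f(x,U)$. The supervisor \emph{unites} the
laws if $\HS_{cl}$ is well posed and $\A\times Q$ is globally asymptotically
stable for it. Our problem is the following.
\begin{itemize}
\item[($\star$)] Given $N$, decide whether there exist $N$ feedback laws and a
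supervisor that unites them.
\end{itemize}
The least such $N$ is denoted by $N^*$. The least number of feedback laws
without a common equilibrium is denoted by $\nu$.

\begin{assumption}\label{ass}
The plant has the following properties.
\begin{enumerate}
\item Global asymptotic controllability: there is $\beta\in\mathcal{KL}$ such
that, from each $x_0\in M$, some measurable input with values in $U$ produces
a solution with $|x(t)|_\A\leq\beta(|x_0|_\A,t)$ for all $t\geq0$.
\item Absence of corridors: no nonconstant solution of \eqref{eq:plant}, on
any time interval, is contained in the closed set
\[
\Sigma:=\{x\in\OO:\ \dim{\rm span}\,f(x,U)\leq1\}.
\]
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:lie}
Item 2 holds if the fields $f(\cdot,u)$ are smooth and the Lie algebra they
generate has rank at least two at each point of $\OO$. Indeed, take a
nonconstant solution in $\Sigma$. Near a time at which
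$\dot x=f(x,u_0)\neq0$, its velocity is a multiple of $f(x,u_0)$, so it covers
a nonconstant arc of $f(\cdot,u_0)$. All fields $f(\cdot,u)$, and hence their
brackets, are tangent to this arc. Thus item 2 covers every smooth plant with
$n\geq2$ that satisfies the accessibility rank condition, and it requires much
less.
\end{remark}

\begin{example}\label{ex:sparse}
Consider $\dot x=\sum_{i=1}^m u_ig_i(x)$ on $\R^n$, $n\geq2$, with
$\A=\{0\}$ and smooth, bracket-generating fields $g_i$. Suppose that only one
actuator may be used at a time:
\[
U=\{u\in[-1,1]^m:\ u_iu_l=0\ \text{ for } i\neq l\}.
\]
This is a bounded, $m$-input version of the constraint in \cite{SP}. The
natural design assigns one law to each actuator. We will see that three laws
suffice for every $m$ if one of the fields has no zero.
\end{example}

\begin{example}\label{ex:selector}
Let $Z_1,\dots,Z_p$ be smooth vector fields on $\R^n$. Let $\rho\geq0$ be
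smooth, positive exactly on $(0,1)$, and such that $\rho(1/2)=1$. The
\emph{selector plant} of this list is
\[
f(x,u)=\sum_{l=1}^p\rho(u-l+1)Z_l(x),\qquad U=[0,p].
\]
The input engages $Z_l$ when $u\in(l-1,l)$, and it must pass through a neutral
position in order to change field. These plants will show the limits of the
criterion.
\end{example}

Our approach has two parts. Section~\ref{sec:strategy} reduces Problem
($\star$) to finding locally defined laws, in any number, such that at most $N$
of them are defined at each point and the target can be approached by switching
among them in open loop. Section~\ref{sec:nominal} constructs such laws.

\subsection{Proposed Control Strategy}\label{sec:strategy}

\subsubsection{Steering families}

A \emph{local law} is a pair $(\DD,\kappa)$, where $\DD\subset\OO$ is open and
$\kappa:\DD\to U$ is locally Lipschitz. If $T\subset\DD$ is closed in $\OO$,
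choose a smooth $\lambda:\OO\to[0,1]$ that equals one on $T$ and is supported
in $\DD$. Then
\begin{equation}\label{eq:extend}
u_*+\lambda\,(\kappa-u_*)
\end{equation}
is a feedback law that agrees with $\kappa$ on $T$.

\begin{definition}
Let $(\DD_a,\kappa_a)$, with $a$ in any index set, be a family of local laws,
and put $f_a:=f_{\kappa_a}$. Its \emph{order} is that of the sets $\DD_a$. A
\emph{path} is a finite concatenation of arcs, each of which is an arc of some
$f_a$ contained in $\DD_a$. The family is \emph{steering} if there is
$\sigma\in\mathcal K_\infty$ such that, for all $x\in\OO$ and $r>0$, some path
from $x$ stays in $\{|\cdot|_\A<\sigma(|x|_\A)\}$ and ends in
$\{|\cdot|_\A<r\}$.
\end{definition}

Since the domains are open, paths \emph{persist}: the same laws and durations
define a path from every nearby initial point, and this path depends
continuously on the point. The compact sets
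$\{2^{-k-1}\leq|x|_\A\leq2^{-k}\}$, $k\in\mathbb Z$, are called
\emph{shells}. Locally finite covers of closed subsets of $\OO$ will always be
obtained in the same way. The sets attached to a point $x$ are taken inside
$\{|x|_\A/2<|\cdot|_\A<2|x|_\A\}$, and finitely many points are kept in each
shell.

\begin{lemma}\label{lem:bump}
Let $R'\subset R\subset\OO$ be open, let $Z$ be a locally Lipschitz vector
field on $R$, and suppose that an arc of $Z$ in $R$ joins $x$ to a point of
$R'$. Then there are a smooth $\phi:M\to\R_{\geq0}$ with compact support in
$R$, a compact set $E\subset R'$, and $c>0$ such that
\[
\phi(x)>2,\qquad \Lie_Z\phi\geq c\,\phi\quad\text{on } R\setminus E .
\]
\end{lemma}

\begin{proof}
After shrinking $R$ around the arc, and $R'$ accordingly, we may assume that
$Z$ is the restriction of a compactly supported Lipschitz field on $M$. Choose
$T$ larger than the duration of the arc, and a compact neighborhood
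$E\subset R'$ of its endpoint, such that $e^{-tZ}E\subset R$ for
$0\leq t\leq T$. Let $\theta\geq0$ be smooth, supported in $E$, and positive at
the endpoint. The function
\[
\psi(z):=\int_0^T(T-t)\,\theta(e^{tZ}z)\,dt
\]
is Lipschitz, has compact support in $R$, and is positive at $x$. Its
derivative along $Z$ is the continuous function
$\int_0^T\theta(e^{tZ}z)\,dt-T\theta(z)$, which is at least $\psi(z)/T$ outside
$E$.

Put $\eta:=\psi(x)/6$. Mollification in charts and a partition of unity give a
smooth $\tilde\psi$ on $R$ with $|\tilde\psi-\psi|<\eta$ and
$|\Lie_Z\tilde\psi-\Lie_Z\psi|<\eta/T$; see \cite{Wilson}. (Since $\psi$ and
$Z$ are Lipschitz, $\Lie_Z$ commutes with mollification up to an error
proportional to the radius.) The set $\{\tilde\psi\geq3\eta\}$ is compact, and
at its points outside $E$ we have $\Lie_Z\tilde\psi\geq\eta/T$. Let $\phi$ be a
large multiple of $\exp(-1/(\tilde\psi-3\eta))$ where $\tilde\psi>3\eta$, and
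zero elsewhere. Where $\phi>0$, we have
$\Lie_Z\phi=\phi\,\Lie_Z\tilde\psi/(\tilde\psi-3\eta)^2$, and the claim follows
because $\tilde\psi$ is bounded.
\end{proof}

We call $E$ the \emph{outlet} of $\phi$.

\begin{lemma}\label{lem:cover}
Given a steering family, there is an interval $J\subset\mathbb Z$, unbounded
above, with the following data for each $j\in J$: an index $a(j)$, a smooth
$\phi_j\geq0$ with compact support $S_j\subset\DD_{a(j)}$, a compact set $E_j$,
and $c_j>0$. With $Y_j:=f_{a(j)}$, they satisfy:
\begin{enumerate}
\item[(i)] $\Lie_{Y_j}\phi_j\geq c_j\phi_j$ on $\DD_{a(j)}\setminus E_j$;
\item[(ii)] the sets $\{\phi_j>2\}$ cover $\OO$, and
$E_j\subset\bigcup_{l>j}\{\phi_l>2\}$;
\item[(iii)] $\max_{S_j}|\cdot|_\A\to0$ as $j\to+\infty$, and, if $J$ is
unbounded below, $\min_{S_j}|\cdot|_\A\to\infty$ as $j\to-\infty$. In
particular, $(S_j)$ is locally finite.
\end{enumerate}
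\end{lemma}

\begin{proof}
From a point $x$ of the $k$th shell, a suitably truncated path stays in the
open set $R_k:=\{2^{-k-2}<|\cdot|_\A<\sigma(2^{-k})\}$ and ends in
$\{|\cdot|_\A<2^{-k-1}\}$. Apply Lemma~\ref{lem:bump} to its arcs, from the
last to the first, with $R=\DD_a\cap R_k$. Place the last outlet in
$\{|\cdot|_\A<2^{-k-1}\}$, and each other outlet in the set $\{\phi>2\}$ of the
next arc. The sets $\{\phi>2\}$ of the first arcs of finitely many such paths
cover the shell. List the resulting functions by increasing $k$, then path by
path, and then in the order of the arcs. A last outlet lies in the union of the
later shells, which gives (ii). The inclusion of the supports in $R_k$ gives
(iii).
\end{proof}

\begin{lemma}\label{lem:Phi}
Given a steering family, there are smooth functions $\Phi_a:\OO\to\R_{\geq0}$,
whose supports are locally finite and contained in $\DD_a$, such that
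$\Phi:=\max_a\Phi_a$ is positive and
\begin{gather}
\Phi(x)\to\infty\ \text{ as } |x|_\A\to0,\qquad
\Phi(x)\to0\ \text{ as } |x|_\A\to\infty,\label{eq:limits}\\
\Lie_{f_a}\Phi_a(x)>0\quad\text{whenever }\Phi_a(x)\geq\Phi(x)/2 .
\label{eq:increase}
\end{gather}
\end{lemma}

\begin{proof}
With the data of Lemma~\ref{lem:cover}, let
$\bar c_j:=\min\{c_l:S_l\cap S_j\neq\emptyset\}$ and
$\ell_j:=\max_{S_j}|\Lie_{Y_j}\phi_j-c_j\phi_j|$. Choose $w_j>0$ with
\[
\frac{w_{j+1}}{w_j}\geq
\max\Big\{2(1+\max\phi_j),\ 2^{|j|+3}\,\ell_j/\bar c_j\Big\},
\]
and put $\Phi_a:=\sum_{a(j)=a}w_j\phi_j$. Then $\Phi>0$ by (ii). A point close
to $\A$ lies in some $\{\phi_j>2\}$ with $j$ large, and $w_j\to\infty$. At a
distant point, only indices $j\leq j_0$ contribute, with $j_0$ very negative,
and $\sum_{j\leq j_0}w_j\max\phi_j\leq w_{j_0+1}$, which tends to zero. This
proves \eqref{eq:limits}.

Let $c(x):=\min\{c_l:x\in S_l\}$. If $x\in S_j\cap E_j$, then
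$\bar c_j\leq c(x)$, and $\Phi(x)\geq w_{j+1}$ by (ii). Hence
$w_j\ell_j\leq2^{-|j|-3}c(x)\Phi(x)$. For $x\in\DD_a$, (i) now gives
\[
\Lie_{f_a}\Phi_a(x)\geq c(x)\Phi_a(x)-\sum_{j:\,x\in S_j\cap E_j}w_j\ell_j
\geq c(x)\Big(\Phi_a(x)-\tfrac38\Phi(x)\Big),
\]
which proves \eqref{eq:increase}.
\end{proof}

\subsubsection{From local laws to $N$ feedback laws}

\begin{lemma}\label{lem:order}
If there is a steering family of order at most $N$, then there is a steering
family consisting of $N$ feedback laws. These laws are smooth if the given
local laws are. If every given local law agrees with a fixed feedback law
$\kappa_0$ on the part of its domain in $\{|x|_\A<r\}$, then the $N$ laws can
be chosen equal to $\kappa_0$ on $\{0<|x|_\A\leq r/2\}$.
\end{lemma}

\begin{proof}
Take the functions of Lemma~\ref{lem:Phi}. For each finite nonempty set $I$ of
indices, choose $a_I\in I$ and let
\[
R_I:=\Big\{x\in\OO:\ \min_{a\in I}\Phi_a(x)>\max_{a\notin I}\Phi_a(x)\Big\},
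\]
where an empty maximum is zero. This set is open and contained in $\DD_{a_I}$.
Distinct sets $I$ of equal size give disjoint sets $R_I$. For $q\in Q$, we can
therefore define a local law $\kappa'_q$ on $\DD'_q:=\bigcup_{|I|=q}R_I$ by
$\kappa'_q=\kappa_{a_I}$ on $R_I$.

Let $x$ lie in the compact layer $\{2^k\leq\Phi\leq2^{k+1}\}$, and let
$I:=\{a:\Phi_a(x)=\Phi(x)\}$. Then $x\in R_I$, and $q:=|I|\leq N$ because
$x\in\DD_a$ for each $a\in I$. By \eqref{eq:increase}, a short arc of
$f_{\kappa'_q}$ from $x$ stays in $R_I\cap\{2^{k-1}<\Phi<2^{k+2}\}$ and ends at
a point where $\Phi\geq\Phi_{a_I}>\Phi(x)$. By persistence, finitely many
compact families of such arcs serve all points of the layer, and each of these
arcs raises $\Phi$ by at least some $\delta_k>0$.

Let $T_q$ be the union, over all layers, of the selected arcs of
$f_{\kappa'_q}$. It is a closed subset of $\OO$ contained in $\DD'_q$. Extend
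$\kappa'_q$ from $T_q$ by \eqref{eq:extend}. The selected arcs are arcs of the
resulting feedback laws. Concatenating them from a point $x$ makes $\Phi$
arbitrarily large while keeping $\Phi\geq\Phi(x)/4$. By \eqref{eq:limits}, the
family is steering. For the last assertion, first extend $\kappa'_q$ by
$\kappa_0$ to $\DD'_q\cup\{0<|x|_\A<r\}$, and add $\{0<|x|_\A\leq r/2\}$ to
$T_q$.
\end{proof}

\subsubsection{Closed-loop system}

Let $\kappa_1,\dots,\kappa_N$ be a steering family of feedback laws, with
functions $\Phi_q$ from Lemma~\ref{lem:Phi}. The supervisor keeps law $q$ until
$\Phi_q$ has fallen to half of the largest value:
\begin{equation}\label{eq:sup}
\begin{aligned}
C&:=\{(x,q)\in\OO\times Q:\ \Phi_q(x)\geq\Phi(x)/2\}\cup(\A\times Q),\\
D&:=\text{the closure in $M\times Q$ of }
\{(x,q)\in\OO\times Q:\ \Phi_q(x)\leq\Phi(x)/2\},\\
G_s(x,q)&:=\{q'\in Q:\ \Phi_{q'}(x)=\Phi(x)\}\ \text{ if } x\in\OO,\qquad
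G_s(x,q):=Q\ \text{ if } x\in\A .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:sup}
Under item 1 of Assumption~\ref{ass}, $N$ feedback laws can be united if and
only if they form a steering family. In that case \eqref{eq:sup} unites them.
\end{lemma}

\begin{proof}
If the laws can be united, truncated closed-loop solutions are paths, and (H2)
shows that the family is steering.

Conversely, the data \eqref{eq:sup} make $\HS_{cl}$ well posed. Let
$V(x,q):=1/\max\{\Phi_q(x),\Phi(x)/2\}$ for $x\in\OO$, and $V:=0$ on
$\A\times Q$. By \eqref{eq:limits}, $V$ is continuous, has compact sublevel
sets, and vanishes only on $\A\times Q$. During flows in $\OO$ we have
$V=1/\Phi_q$, which decreases strictly by \eqref{eq:increase}. Each jump in
$\OO$ halves $V$. By continuity, $V$ is nonincreasing along every solution.
Hence $\A\times Q$ is stable and solutions are bounded.

Flow is possible from the points of $C\setminus D$ with $x\in\OO$. It is also
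possible from $\A\times Q$, because item 1 provides a solution that stays in
$\A$. By (H1), maximal solutions are complete. Suppose that $V$ stayed above a
positive constant along one of them. There would then be finitely many jumps,
followed by a flow of infinite duration in a compact subset of
$C\cap(\OO\times Q)$. On that set, $\dot V$ is bounded above by a negative
constant, which is a contradiction.
\end{proof}

\subsection{Nominal Properties of Closed-loop System}\label{sec:nominal}

We can now solve Problem ($\star$) for $N\geq3$.

\begin{theorem}[equilibrium criterion]\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and let $N\geq3$. The following are
equivalent.
\begin{enumerate}
\item[(a)] There exist $N$ feedback laws without a common equilibrium.
\item[(b)] There exist $N$ feedback laws and a supervisor that unites them.
\end{enumerate}
The supervisor in (b) can be taken of the form \eqref{eq:sup}. If $U$ is
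convex, continuous laws may be used in (a), and the laws in (b) can be taken
smooth on $\OO$. In particular, \eqref{eq:formula} holds.
\end{theorem}

The laws in (b) generally differ from those in (a). They are obtained from the
following result.

\begin{proposition}\label{prop:key}
Suppose that Assumption~\ref{ass} holds. Let $v_1,\dots,v_N$ be feedback laws,
and let $\OO_1,\dots,\OO_N$ be an open cover of $\OO$ such that $v_i$ has no
equilibrium in $\OO_i$. Then there is a steering family of order at most
$\max\{3,N\}$. It consists of locally constant local laws and of $N$ local laws
$(\DD_i,v_i)$, where the sets $\DD_i\subset\OO_i$ cover $\OO$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
From a common equilibrium, the plant state is constant under any switching.
Thus (b) implies (a), for every $N\geq1$. If (a) holds with laws $v_i$, apply
Proposition~\ref{prop:key} with $\OO_i=\{f_{v_i}\neq0\}$, and then
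Lemmas~\ref{lem:order} and~\ref{lem:sup}.

If $U$ is convex, continuous maps $v_i:\OO\to U$ can be approximated by smooth
ones, within any positive continuous tolerance, by averaging their values with
a partition of unity. A fine enough approximation creates no common
equilibrium. All the local laws in Proposition~\ref{prop:key} are then smooth.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Put $X_i:=f_{v_i}$. We build two ordered covers of $\OO$. The first carries
constant inputs that lead to the target, and the second carries the $v_i$. At a
point lying on at most one boundary from these covers, three laws are enough.
Let $B$ be the set where two boundaries meet. We show that constant inputs can
avoid $B$, and that the $v_i$ can expel the state from a neighborhood of $B$.
The constant inputs can then be deleted near $B$.

\medskip\noindent
\emph{Step 1: Funnels in general position.}
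By item 1 of Assumption~\ref{ass} and approximation of measurable inputs by
piecewise constant ones, the constant laws $(\OO,u)$, $u\in U$, form a steering
family. Lemma~\ref{lem:cover} gives $\phi_j,E_j,c_j$ and fields
$Y_j=f(\cdot,u_j)$, $j\in J$. Fix a countable dense set $U_0\subset U$
containing the $u_j$, and let
\[
\ZZ:=\{X_1,\dots,X_N\}\cup\{f(\cdot,u):u\in U_0\},
\]
regarded as vector fields on $\OO$. Call a closed subset of $\OO$ \emph{thin}
if it contains no nonconstant arc of a field in $\ZZ$. By item 2, $\Sigma$ is
thin. We use two properties of thin sets.
\begin{itemize}
\item[(T1)] A closed set covered by countably many thin sets is thin. This is
Baire's theorem on the time interval of an arc.
\item[(T2)] Let $T$ be thin, $Z\in\ZZ$, and $t_1<t_2$. Suppose that the arcs
$e^{tZ}x$, $t\in[t_1,t_2]$, are defined and nonconstant for all $x$ in a
compact set. Then some compact subset of their union misses $T$ and meets each
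of them. Indeed, each $x$ has a compact relative neighborhood that one of the
maps $e^{tZ}$ sends outside $T$, and finitely many of these suffice.
\end{itemize}

Fix a countable base of the topology of $\OO$. For each $i$ and each pair of
basic sets $R'\subset R\subset\OO_i$, apply Lemma~\ref{lem:bump} to $X_i$ at
all points that are joined to $R'$ by an arc in $R$. Keep countably many of the
functions obtained, so that their sets $\{\phi>2\}$ still cover these points.
Together with the $\phi_j$, this gives a countable list of entries
$(\phi,Z,E,c)$. Entries in different positions of the list are regarded as
distinct.

Let $\Pi$ be the space of polynomials of degree at most $n$ on $\R^d$. To each
entry we attach $p\in\Pi$ such that $|p|<1/2$ and $|\Lie_Zp|<c/4$ on the
support $S$ of $\phi$. With $h:=\phi+p$, the \emph{funnel} and the \emph{wall}
of the entry are
\[
\Omega:=\{x\in S:h(x)>1\},\qquad \Gamma:=\{x\in S:h(x)=1\}.
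\]
The funnel is open, $\{\phi>2\}\subset\Omega\subset\{\phi>1/2\}$, and
$\partial\Omega\subset\Gamma$. Moreover,
\begin{equation}\label{eq:rate}
\Lie_Zh\geq c/4\quad\text{on }\ol\Omega\setminus E .
\end{equation}
Consequently, the integral curve of $Z$ from a point of $\Omega$ reaches the
outlet $E$, and it lies in $\Omega$ up to and including the first time it does
so.

\begin{lemma}\label{lem:generic}
The polynomials can be chosen so that:
\begin{enumerate}
\item[(a)] every wall is thin;
\item[(b)] if $\Gamma,\Gamma'$ are the walls of distinct entries,
$Y,Z\in\ZZ$, and $x\in\OO$, then $\Gamma\cap\Gamma'$ does not contain $n+1$
distinct points of the form $e^{t_lY}e^{s_lZ}x$, $l=0,\dots,n$, with $s_l$
rational and $t_l$ real.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\mu$ distinct entries, with functions $\phi^1,\dots,\phi^\mu$. Let
$y_0(z),\dots,y_n(z)$ be distinct points of $M$ that depend in a locally
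Lipschitz way on a parameter $z$ in a manifold of dimension less than
$\mu(n+1)$. Consider the set of $(p^1,\dots,p^\mu)\in\Pi^\mu$ such that, for
some $z$,
\begin{equation}\label{eq:incidence}
(\phi^r+p^r)(y_l(z))=1,\qquad r=1,\dots,\mu,\quad l=0,\dots,n .
\end{equation}
This set has measure zero. To see this, note that evaluation at $n+1$ distinct
points maps $\Pi$ onto $\R^{n+1}$. Locally in $z$, the equations
\eqref{eq:incidence} therefore express $\mu(n+1)$ of the coefficients as
locally Lipschitz functions of $z$ and the other coefficients. The set is thus
covered by countably many Lipschitz images of subsets of a Euclidean space of
dimension less than $\dim\Pi^\mu$.

For (a), take $\mu=1$, $z=x$, and $y_l=e^{s_lZ}x$ with fixed rational $s_l$.
Every nonconstant arc contains $n+1$ distinct points of this form. For (b),
take $\mu=2$ and $z=(x,t_0,\dots,t_n)$, which has dimension $2n+1$, with
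$y_l=e^{t_lY}e^{s_lZ}x$. In both cases, $z$ ranges over the open set where the
points are defined and distinct. There are countably many choices of entries,
fields, and rational times. If the polynomials are drawn independently and
uniformly from sufficiently small balls of $\Pi$, then (a) and (b) hold with
probability one.
\end{proof}

Fix such polynomials. The funnels built from $X_i$ are called $X_i$-funnels.
They have the following property.
\begin{itemize}
\item[(F)] Given an open set $R\subset\OO_i$, a point $x\in R$, and a thin set
$T$, some $X_i$-funnel contains $x$, has its closure and outlet in $R$, and has
its outlet disjoint from $T$.
\end{itemize}
Indeed, shrink $R$ to a basic neighborhood of $x$. A short arc of $X_i$ from
$x$ is nonconstant, so it reaches a basic set $R'\subset R\setminus T$.

The funnels $\Omega_j$ of the entries $\phi_j$ form a locally finite cover of
$\OO$. Define the \emph{index} of a point and the \emph{cells} of this cover by
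\[
\iota(x):=\max\{j:x\in\Omega_j\},\qquad \Delta_j:=\ol{\{\iota=j\}} .
\]
The set $\{\iota>j\}$ is open and contains $E_j$. Hence
$\Delta_j\subset\ol{\Omega_j}\setminus E_j$, so \eqref{eq:rate} holds on
$\Delta_j$ and $Y_j$ has no zero there. By Lemma~\ref{lem:cover}(iii), $\iota$
is bounded below on bounded sets, and
\begin{equation}\label{eq:index}
\iota(x)\to+\infty\ \Longleftrightarrow\ |x|_\A\to0,\qquad\qquad
|x|_\A\to\infty\ \Longrightarrow\ \iota(x)\to-\infty .
\end{equation}

\medskip\noindent
\emph{Step 2: A second cover whose outlets avoid all other boundaries.}
By (F), $\OO$ has a locally finite cover by funnels of the fields $X_i$. Let
$K_i$ be the union of the closures of the $X_i$-funnels in this cover. The
closed sets $K_i\subset\OO_i$ cover $\OO$, and their boundaries are thin by
(T1).

For $i=1,\dots,N$ in turn, we define an open set $P_i$ with thin boundary and a
closed set $E_i^*$ that misses every $\partial K_l$. Suppose that this has been
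done for the indices below $i$. The set
\[
T_i:=\bigcup_{j\in J}\partial\Omega_j\ \cup\ \bigcup_{l=1}^N\partial K_l\ \cup\
\bigcup_{l<i}\partial P_l
\]
is thin, and $\partial K_i$ lies in the open set
$\OO_i\setminus\bigcup_{l<i}E_l^*$. Using (F), cover $\partial K_i$ by
$X_i$-funnels whose closures and outlets are locally finite and lie in this
open set, and whose outlets miss $T_i$. Let $P_i$ be the union of $K_i$ and
these funnels, and let $E_i^*$ be the union of their outlets. Then $P_i$ is
open and $\ol{P_i}\subset\OO_i$. The boundary $\partial P_i$ lies in the union
of the boundaries of these funnels. It is therefore thin, and it misses $E_l^*$
for $l<i$. Together with $E_i^*\cap T_i=\emptyset$, this gives
\begin{equation}\label{eq:separate}
E_i^*\cap\partial\Omega_j=\emptyset\quad(j\in J),\qquad
E_i^*\cap\partial P_l=\emptyset\quad(l\neq i).
\end{equation}
Furthermore,
\begin{equation}\label{eq:invariant}
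\text{an arc of $X_i$ that starts in $P_i$ and misses $E_i^*$ stays in $P_i$.}
\end{equation}
Indeed, a first exit point would lie outside the closed set $K_i$. Slightly
earlier the arc would be in one of the funnels, which it cannot leave without
meeting the outlet.

Let $\Theta_i$ be the closure of $P_i\setminus\bigcup_{l>i}P_l$. These cells
cover $\OO$. Consider the locally finite family of boundaries
$\partial\Omega_j$, $j\in J$, and $\partial P_i$, $1\leq i\leq N$. Let $W$ be
its union, and let $B$ be the set of points that belong to at least two of its
members. Both sets are closed and thin. Each compact subset of $B$ is covered
by finitely many intersections $\Gamma\cap\Gamma'$ of walls of distinct
entries.

If $x\in\Delta_j$, then either $j=\iota(x)$, or $j>\iota(x)$ and
$x\in\partial\Omega_j$. The same reasoning applies to the $\Theta_i$.
Therefore
\begin{equation}\label{eq:count}
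\#\{j:x\in\Delta_j\}+\#\{i:x\in\Theta_i\}\leq
\begin{cases}2,&x\in\OO\setminus W,\\ 3,&x\in W\setminus B.\end{cases}
\end{equation}

\medskip\noindent
\emph{Step 3: A law for stepping aside.}
By \eqref{eq:count}, there is room for one more law outside $W$. On the open
set $\OO\setminus(W\cup\Sigma)$, the index is locally constant. Near each point
of this set, some field $f(\cdot,u)$ with $u\in U_0$ is linearly independent of
$Y_\iota$. By (F), the set is covered by funnels $\Omega'_1,\Omega'_2,\dots$,
each contained in such a neighborhood. The open sets
$\Omega'_k\setminus\bigcup_{l<k}\ol{\Omega'_l}$ are disjoint. On their union
$\Xi_0$, we obtain a locally constant map $u^\sharp:\Xi_0\to U_0$ such that
\begin{equation}\label{eq:independent}
f(x,u^\sharp(x))\ \text{ and }\ Y_{\iota(x)}(x)\ \text{ are linearly
independent for all } x\in\Xi_0 .
\end{equation}
The closed set $\OO\setminus\Xi_0$ lies in
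$W\cup\Sigma\cup\bigcup_k\partial\Omega'_k$, so it is thin.

For each $j$, choose $\tau_j>0$ such that $e^{-tY_j}b\in S_j$ for all
$b\in B\cap\Delta_j$ and $t\in[0,\tau_j]$. For $k\geq0$, consider the arcs
\[
\{e^{-tY_j}b:\ 2^{-k-1}\tau_j\leq t\leq2^{-k}\tau_j\},\qquad
b\in B\cap\Delta_j .
\]
By (T2), their union has a compact subset $\Xi_{j,k}\subset\Xi_0$ that meets
each of them. For fixed $j$, these subsets lie in $S_j$ and approach $B$ as
$k\to\infty$. Hence $\Xi:=\bigcup_{j,k}\Xi_{j,k}$ is closed in
$\OO\setminus B$, and it misses $W$. Moreover,
\begin{equation}\label{eq:warning}
\text{every nonconstant arc of $Y_j$ that ends in $B\cap\Delta_j$ meets $\Xi$.}
\end{equation}

By \eqref{eq:count}, the sets $\Delta_j\setminus B$, $\Theta_i\setminus B$, and
$\Xi$ form a locally finite family of closed subsets of $\OO\setminus B$ of
order at most three. They have open neighborhoods
\begin{equation}\label{eq:swell}
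\hat\Delta_j\subset\OO\setminus B,\qquad
\hat\Theta_i\subset\OO_i\setminus B,\qquad \hat\Xi\subset\Xi_0
\end{equation}
that still have order at most three. To construct them, choose for each
$x\in\OO\setminus B$ a radius $r(x)>0$ such that the ball of that radius about
$x$ meets only those members of the family that contain $x$. Replace each
member by the union of the open balls in $\OO\setminus B$ of radius $r(x)/2$
about its points $x$. If several such balls share a point, the center with the
largest radius belongs to all the corresponding members. The order is thus
unchanged. Finally, intersect with $\OO_i$ or $\Xi_0$ as appropriate.

\medskip\noindent
\emph{Step 4: Constant inputs make progress while avoiding $B$.}
Let $\mathcal R$ be the family consisting of $(\hat\Delta_j,u_j)$, $j\in J$,
and $(\hat\Xi,u^\sharp)$. We claim:
\begin{itemize}
\item[(A)] From each $x\in\OO\setminus B$, with $j:=\iota(x)$, some path of
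$\mathcal R$ stays in $\Omega_j\setminus B$ and ends at a point of index larger
than $j$.
\end{itemize}

For a point $z$ of index $j$, let $\gamma_z$ be the arc of $Y_j$ from $z$ that
ends at the infimum of the times at which the index exceeds $j$. This time is
finite, because the integral curve stays in $\Omega_j$ until it reaches $E_j$.
Since $\{\iota>j\}$ is open, the index equals $j$ on all of $\gamma_z$. If
$\gamma_z$ misses $B$, it lies in the open set $\hat\Delta_j\cap\Omega_j$, and
it can be prolonged within that set to a point of larger index. This proves (A)
when $\gamma_x$ misses $B$.

Otherwise, by \eqref{eq:warning}, $\gamma_x$ passes through a point $y\in\Xi$
before it first meets $B$. Put $Z:=f(\cdot,u^\sharp(y))$ and $y_s:=e^{sZ}y$.
For small $s\geq0$, the arc from $y$ to $y_s$ is a path of $\mathcal R$ on
which the index is $j$. It remains to find such an $s$ for which $\gamma_{y_s}$
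misses $B$.

For all sufficiently small $s$, the arcs $\gamma_{y_s}$ are pairwise disjoint.
Suppose instead that $\gamma_{y_s}$ meets $\gamma_{y_{s'}}$ along a sequence of
pairs $s\neq s'$ tending to zero. By uniqueness, one of the two initial points
lies on the other arc, say $y_{s'}=e^{tY_j}y_s\in\gamma_{y_s}$. By
\eqref{eq:rate}, with $h_j$ the function $h$ of the entry $\phi_j$,
\[
0\leq t\leq\frac{4}{c_j}\big(h_j(y_{s'})-h_j(y_s)\big)=O(|s'-s|).
\]
In $\R^d$, we then have
\[
(s'-s)\big(Z(y)+o(1)\big)=y_{s'}-y_s=t\big(Y_j(y)+o(1)\big).
\]
Dividing by $s'-s$ and passing to a subsequence shows that $Z(y)$ is a multiple
of $Y_j(y)$. This contradicts \eqref{eq:independent}.

The compact set $B\cap\Delta_j$ is covered by finitely many sets
$\Gamma\cap\Gamma'$. If $\gamma_{y_s}$ met $B$ for all small rational $s>0$,
then $n+1$ of these disjoint arcs would meet the same set $\Gamma\cap\Gamma'$.
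Lemma~\ref{lem:generic}(b) excludes this, and (A) follows.

\medskip\noindent
\emph{Step 5: The laws $v_i$ expel the state from $B$.}
We claim:
\begin{itemize}
\item[(E)] Every neighborhood $R$ of a point $b\in B$ contains an open
neighborhood $H_b$ of $b$ and a compact set $L_b$ disjoint from $B$ with the
following property. For \emph{any} open sets $\DD_i$ with
$\Theta_i\subset\DD_i\subset\OO_i$, each point of $H_b$ is joined to $L_b$,
within $R$, by a path of the family $(\DD_i,v_i)_{i=1}^N$.
\end{itemize}
The independence of $H_b$ and $L_b$ from the $\DD_i$ is needed in Step 6, where
the $\DD_i$ are chosen last.

Let $I:=\{i:b\in\ol{P_i}\}$. If $b\in\partial P_i$, then $b$ also lies on
another boundary, so $b\notin E_i^*$ by \eqref{eq:separate}. We can therefore
shrink $R$ to an open set that misses $P_i$ for $i\notin I$ and that, for each
$i\in I$, lies either in $P_i$ or in $\OO_i\setminus E_i^*$. By
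\eqref{eq:invariant}, an arc of $X_i$ in $R$ that starts in $P_i$ stays in
$P_i$.

Choose a compact neighborhood $R'\subset R$ of $b$, an open neighborhood
$H_b\subset R'$ of $b$, and $\tau>0$ with two properties. First, arcs of the
$X_i$ of duration $\tau$ from $R'$ exist and stay in $R$. Second,
concatenations of arcs of the $X_i$ from $H_b$, of total duration at most
$N\tau$, stay in $R'$. Since $B$ is thin, (T2) gives a compact set
$L_b\subset R\setminus B$ that meets every arc of duration $\tau$ from $R'$ of
every $X_i$, $i\in I$.

Now fix the $\DD_i$ and start at $x\in H_b$. Let $i$ be the largest index with
$x\in P_i$, and follow $X_i$. If the arc meets no $P_l$ with $l>i$ during
$[0,\tau]$, it stays in $\Theta_i$ and reaches $L_b$. Otherwise, it lies in
$\Theta_i$ up to and including the infimum of the times at which it meets such
a $P_l$. Since $\DD_i$ is open, we can stop at a point of some $P_l$, $l>i$, at
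a time at most $\tau$, without having left $\DD_i$. Repeat from that point. The
index $i$ increases at each repetition, so $L_b$ is reached after at most $N$
arcs. This proves (E).

\medskip\noindent
\emph{Step 6: Deleting the constant inputs near $B$.}
For each $b\in B$, apply (E) to
\[
R_b:=\Omega_{\iota(b)}\cap\{|b|_\A/2<|\cdot|_\A<2|b|_\A\},
\]
and let $m_b:=\max_{R_b}\iota$. Select $B'\subset B$, with finitely many points
in each shell, such that the $H_b$, $b\in B'$, cover $B$.

Let $b\in B'$. From each point of $L_b$, repeated use of (A) gives a path of
$\mathcal R$ that ends in the open set $\{\iota>m_b\}$ and stays in the open
set $\bigcup_{\iota(b)\leq j\leq m_b}\Omega_j\setminus B$. By persistence and
compactness of $L_b$, all these paths can be chosen in one compact subset
$\Lambda_b$ of the latter set. By \eqref{eq:index}, each $j$ satisfies
$\iota(b)\leq j\leq m_b$ for only finitely many $b\in B'$. Thus
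$\Lambda:=\bigcup_{b\in B'}\Lambda_b$ is closed, and it misses $B$. Choose an
open set $H$ with
\[
B\subset H\subset\ol H\subset\Big(\bigcup_{b\in B'}H_b\Big)\setminus\Lambda .
\]
The required family is
\begin{equation}\label{eq:family}
(\hat\Delta_j\setminus\ol H,\ u_j)_{j\in J},\qquad
(\hat\Xi\setminus\ol H,\ u^\sharp),\qquad
(\DD_i,v_i)_{i=1}^N,\quad \DD_i:=\hat\Theta_i\cup(H\cap\OO_i).
\end{equation}
We have $\Theta_i\subset\DD_i\subset\OO_i$, so the $\DD_i$ cover $\OO$ and (E)
applies. A point of $H$ lies only in domains among the $N$ sets $\DD_i$. A
point outside $H$ lies in at most three domains, by the choice of
\eqref{eq:swell}. The order is therefore at most $\max\{3,N\}$.

It remains to show that \eqref{eq:family} is steering. Let $x\in\OO$ and
$j:=\iota(x)$. If $x\in\ol H$, then $x\in H_b\cap\Omega_j$ for some $b\in B'$.
If $x\notin\ol H$, follow the path given by (A). Either it misses $\ol H$, in
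which case it is a path of \eqref{eq:family} that raises the index, or it
enters some $H_b\cap\Omega_j$, $b\in B'$, before it first meets $\ol H$. From a
point of $H_b\cap\Omega_j$, use (E) to reach $L_b$, and then follow the chosen
path in $\Lambda_b$, which misses $\ol H$. The final index exceeds $m_b$, and
$m_b\geq j$ because $R_b$ meets $\Omega_j$.

In every case we obtain a path of \eqref{eq:family} from $x$ to $\{\iota>j\}$.
It stays in $\bigcup_{l\geq j^-}\Omega_l$, where
\[
j^-:=\min\big(\{j\}\cup
\{\iota(b):b\in B',\ H_b\cap\Omega_j\neq\emptyset\}\big).
\]
This minimum is over a finite set, and $j^-\to+\infty$ as $j\to+\infty$ by
\eqref{eq:index}. Repeating the construction from $x$ makes the index
arbitrarily large, and so brings the state arbitrarily close to $\A$. All the
resulting paths stay in the union of the $\Omega_l$ with
$l\geq\min_{j\geq\iota(x)}j^-$. By Lemma~\ref{lem:cover}(iii) and
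\eqref{eq:index}, the supremum of $|\cdot|_\A$ on this union is bounded when
$|x|_\A$ is bounded, and it tends to zero with $|x|_\A$. It is therefore
smaller than $\sigma(|x|_\A)$ for some $\sigma\in\mathcal K_\infty$.
\end{proof}

\subsection{Consequences for Design}

Condition (a) of Theorem~\ref{thm:main} can often be checked by looking at one
law, which need not have any stabilizing property.

\begin{corollary}[three laws]\label{cor:dim}
Suppose that Assumption~\ref{ass} holds. Then $N^*\leq n+1$. If the equilibria
of some feedback law form a set of covering dimension at most $e\geq0$, then
$N^*\leq\max\{3,e+2\}$. In particular, three laws suffice if $e\leq1$.
\end{corollary}

\begin{proof}
Let $S$ be the set of equilibria. By item 1, the open sets
$\{x\in\OO:f(x,u)\neq0\}$, $u\in U$, cover $\OO$. Every open cover of a
metrizable space of dimension at most $e$ has an open refinement consisting of
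$e+1$ families of pairwise disjoint sets \cite{Ostrand}. Apply this to $S$.
Replace each set $R$ of the refinement by
$\{x\in\OO:|x|_R<|x|_{S\setminus R}\}$, intersected with a set
$\{f(\cdot,u)\neq0\}$ that contains $R$. The new sets are open in $\OO$ and
remain disjoint within each family. Each family thus defines a locally constant
local law without equilibria.

Together with the given law on $\OO\setminus S$, we have $e+2$ local laws
without equilibria whose domains cover $\OO$. Shrink this cover to a closed
cover and use \eqref{eq:extend}. This gives $\nu\leq e+2$. The same argument
with $S=\OO$, and no additional law, gives $\nu\leq n+1$.
Assumption~\ref{ass} forces $n\geq2$, so both claims follow from
Theorem~\ref{thm:main}.
\end{proof}

For instance, suppose that $U$ has interior points and that $f$ is smooth and
transverse to the zero section on $\OO\times{\rm int}\,U$, which is a generic
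condition. By Sard's theorem, almost every constant input in ${\rm int}\,U$ has
isolated equilibria. Under Assumption~\ref{ass}, three laws then suffice.

In the classical uniting problem, the behavior near the target is prescribed.

\begin{corollary}[prescribed local controller]\label{cor:local}
Suppose that Assumption~\ref{ass} holds. Let $\kappa_0:M\to U$ be locally
Lipschitz and render $\A$ locally asymptotically stable, and use
$F_q=\{f_{\kappa_0}\}$ on $\A$ in \eqref{eq:cl}. For $N\geq3$, the following
are equivalent.
\begin{enumerate}
\item[(a)] There exist $N$ feedback laws without a common equilibrium, one of
which equals $\kappa_0$ near $\A$.
\item[(b)] There exist $N$ feedback laws, all equal to $\kappa_0$ near $\A$,
and a supervisor that unites them, has no jumps near $\A$, and jumps finitely
many times along each solution.
\end{enumerate}
In particular, (b) holds for $N=\max\{3,\nu+1\}$.
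\end{corollary}

\begin{proof}
As before, (b) implies (a). Assume (a), with $v_1=\kappa_0$ near $\A$. Let $R$
be a compact neighborhood of $\A$, contained in the basin of attraction of
$\kappa_0$, such that $v_1=\kappa_0$ on $R\setminus\A$. Apply
Proposition~\ref{prop:key} with $\OO_1=\{f_{v_1}\neq0\}$ and
$\OO_i=\{f_{v_i}\neq0\}\setminus R$ for $i\geq2$. Since the $\DD_i$ cover
$\OO$, we have $R\setminus\A\subset\DD_1$.

Choose $r>0$ such that the solutions of $\dot x=f_{\kappa_0}(x)$ from
$\{|x|_\A\leq2r\}$ stay in $R$. Remove $\{|x|_\A\leq r\}$ from all domains
except $\DD_1$. The family is still steering: follow an original path until
$|x|_\A\leq2r$, and then use $v_1$. Lemma~\ref{lem:order} gives a steering
family of $N$ feedback laws equal to $\kappa_0$ on $\{0<|x|_\A\leq r/2\}$.

Choose $r'>0$ such that the solutions of $\dot x=f_{\kappa_0}(x)$ from
$\{|x|_\A\leq r'\}$ stay in $\{|x|_\A<r/2\}$. In \eqref{eq:sup}, add
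$\{|x|_\A\leq r'\}\times Q$ to $C$ and remove $\{|x|_\A<r'\}\times Q$ from $D$.
The system remains well posed. By the proof of Lemma~\ref{lem:sup}, every
maximal solution reaches $\{|x|_\A\leq r'\}$ in finite hybrid time. From then
on, its plant state follows $f_{\kappa_0}$. In the compact set
$\{r'\leq|x|_\A\leq r/2\}$, consecutive jumps are separated by a fixed positive
time, because $\Phi_q/\Phi$ must fall from $1$ to at most $1/2$ between them.
By (H1), the solution is complete. It therefore flows for infinite time,
converges to $\A\times Q$, and jumps finitely often. Stability is inherited
from $\kappa_0$.
\end{proof}

\subsection{Robustness of the Closed-loop System}

Small measurement errors, actuator errors, and additive disturbances are
covered by the perturbed system $(\HS_{cl})_\delta$ of
Section~\ref{sec:prelim}. The paths used in Proposition~\ref{prop:key} are
chosen carefully, but the supervisor does not have to reproduce them. It only
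compares the functions $\Phi_q$.

\begin{theorem}[stability under perturbations]
Suppose that Assumption~\ref{ass} holds and $N\geq\max\{3,\nu\}$. For the
closed-loop system given by Theorem~\ref{thm:main}, there is
$\beta\in\mathcal{KL}$ with the following property. For each compact set
$K\subset M\times Q$ and each $\varepsilon>0$, there is $\delta>0$ such that
every solution of $(\HS_{cl})_\delta$ from $K$ satisfies
\[
|x(t,k)|_\A\leq\beta(|x(0,0)|_\A,t+k)+\varepsilon
\]
throughout its domain.
\end{theorem}

\begin{proof}
The system is well posed and $\A\times Q$ is globally asymptotically stable, so
(H2) applies.
\end{proof}

\begin{remark}
The same proof applies to the system in Corollary~\ref{cor:local}. In
Theorem~\ref{thm:main}, where no local stabilizer is assumed, jumps may
accumulate at $\A$, though nowhere else. All these statements are qualitative.
They give no estimate of $\delta$ or of the Lipschitz constants of the laws.
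\end{remark}

\section{Examples}\label{sec:examples}

We return to Examples~\ref{ex:sparse} and~\ref{ex:selector}.

\subsection{Stabilization with one actuator at a time}

Consider Example~\ref{ex:sparse}. By the Chow--Rashevskii theorem, every point
can be steered to the origin along the fields $\pm g_i$. From points near the
origin, this can be done in a short time and with a small excursion.
Persistence and compactness make the time and the excursion uniform on bounded
sets, which gives item 1 of Assumption~\ref{ass}. Item 2 follows from
Remark~\ref{rem:lie}.

Suppose that $g_1$ has no zero or, more generally, that its zero set has
dimension at most one. Corollary~\ref{cor:dim}, applied to the constant input
$(1,0,\dots,0)$, gives $N^*\leq3$. Each of the three laws is locally Lipschitz
away from the origin and uses at most one actuator at each point. The bound
does not depend on $n$, on $m$, or on the length of the brackets.

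\subsection{Stabilization under topological obstructions}\label{sec:large}

Let $n\geq2$ and $\A=\{x^*\}$ with $x^*=(0,\dots,0,3)$. Let
$\omega:\R\to[0,1]$ be smooth, zero exactly on $(-\infty,-1/2]$, and equal to
one on $[0,\infty)$. For $s\in\{-1,1\}^n$, put
$\omega_s(x):=\prod_{i=1}^n\omega(s_ix_i)$. At each point some $\omega_s$
equals one, and no set $\{\omega_s>0\}$ meets two opposite faces of $[-1,1]^n$.
We use Lebesgue's covering theorem: a finite open cover of this cube in which
no member meets two opposite faces has order at least $n+1$.

For feedback laws $\kappa_1,\dots,\kappa_N$ of a selector plant, define
\begin{equation}\label{eq:split}
\DD_{q,l}:=\{x\in\OO:\ \kappa_q(x)\in(l-1,l),\ Z_l(x)\neq0\}.
\end{equation}
These open sets have order at most $N$, and their union is the complement in
$\OO$ of the set of common equilibria.

First take the selector plant of the fields $\pm\omega_se_i$, where
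$e_1,\dots,e_n$ is the standard basis. It can move along any coordinate
direction at unit speed, so Assumption~\ref{ass} holds with $\Sigma=\emptyset$.
Lebesgue's theorem applied to \eqref{eq:split} gives $\nu\geq n+1$. By
Corollary~\ref{cor:dim}, $N^*=\nu=n+1$. Thus every value $\nu\geq3$ occurs in
\eqref{eq:formula}.

Next take the selector plant of the fields $x-x^*$ and
$-\omega_s(x)(x-x^*)$. It can follow $\dot x=-(x-x^*)$, so item 1 holds. Every
ray from $x^*$ is a corridor. The outward field has no zero in $\OO$, so
$\nu=1$. Suppose that $N$ laws can be united. At each $x\in\OO$, one of them
must point toward $x^*$, since otherwise the part of the ray from $x$ outward
would be forward invariant under all of them. The sets \eqref{eq:split} that
belong to inward fields therefore cover the cube, and $N^*\geq n+1$. Hence item
2 cannot be dropped from Theorem~\ref{thm:main}.

\subsection{Failure of the criterion for two laws}

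Let $n=2$, and keep $\A$ and $\omega$ from Section~\ref{sec:large}. Consider
the selector plant of
\[
Z_1:=\omega(-x_1)e_1,\qquad Z_2:=-\omega(x_1)e_1,
\]
followed by the sixteen fields $\pm\omega_se_i$. Assumption~\ref{ass} holds
with $\Sigma=\emptyset$. The fields $Z_1$ and $Z_2$ have no common zero, so
$\nu\leq2$ and $N^*\leq3$.

\begin{proposition}
For this plant, $N^*=3$.
\end{proposition}

\begin{proof}
Suppose that two laws, possibly equal, can be united. By Lemma~\ref{lem:sup},
they form a steering family. Each nonconstant arc of $f_{\kappa_q}$ lies in one
of the sets \eqref{eq:split}. Hence the local laws $(\DD_{q,l},\kappa_q)$ form
a steering family of order at most two. Let $\Phi_{q,l}$ be given by
Lemma~\ref{lem:Phi}.

Call $l$ a left label if $Z_l$ contains the factor $\omega(-x_1)$, and a right
label if it contains $\omega(x_1)$. On the square $[-1,1]^2$, put
\[
g:=\max_{q,\ l\text{ right}}\Phi_{q,l}-\max_{q,\ l\text{ left}}\Phi_{q,l}.
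\]
Then $g<0$ for $x_1\leq-1/2$ and $g>0$ for $x_1\geq1/2$. At a zero of $g$, a
function with a left label and one with a right label both equal $\Phi$. Since
the order is at most two, all other functions vanish nearby. There, $g$ is the
difference of these two smooth functions. The zero set of $g$ thus splits into
finitely many disjoint compact parts, according to the pair of labels.

Let $S$ be the part with labels $(1,2)$. Every other part misses the top or the
bottom of the square, because one of its fields contains a factor
$\omega(\pm x_2)$. On $S$, \eqref{eq:increase} shows that the function with
label $1$ increases with $x_1$ and that the function with label $2$ decreases.
Hence $\partial g/\partial x_1<0$ on $S$. By the implicit function theorem and
compactness, $S$ is a finite union of disjoint graphs over $x_2\in[-1,1]$.

If $S$ is empty, let $R$ be the whole square. Otherwise, shift the leftmost
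graph slightly to the left, and let $R$ be the closed part of the square to the
left of the shifted graph. In both cases, $R$ is a topological square that
misses $S$, with $g<0$ on its left side and $g>0$ on its right side.

Let $S^-$ be the union of the bottom of the square and the parts other than $S$
that miss the top. Let $S^+$ be the union of the top and the remaining parts
other than $S$. These are disjoint compact sets, so some continuous function
$g'$ equals $\pm1$ on $S^\pm$. By the Poincar\'e--Miranda theorem, $g$ and $g'$
have a common zero in $R$. But all zeros of $g$ in $R$ lie in $S^-\cup S^+$,
which is a contradiction.
\end{proof}

For this plant, the equilibria of the law $\kappa(x)=1+\frac12\tanh x_1$ lie on
the line $x_1=0$. The number three is therefore optimal both in
Theorem~\ref{thm:main} and in the last assertion of Corollary~\ref{cor:dim}.

\section{Conclusion}

We considered globally asymptotically controllable, locally Lipschitz plants
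with a compact, star-shaped input set and no corridors. For $N\geq3$, such a
plant can be robustly and globally stabilized by uniting $N$ state-feedback
laws exactly when some $N$ laws have no common equilibrium outside the target.
The proof gives the laws different objectives in different places. Away from a
small set, they approach the target and step around that set. Near it, they
only expel the state. The criterion fails for two laws, and the theorem does
not determine which of the values up to three is taken by $N^*$ when
$\nu\leq2$. We have not treated that question, quantitative robustness margins,
or the corresponding count for output feedback.

\end{document}
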